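\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Weak Quasi-Convexity: A Short Proof of the Segment and First-Order Characterizations, with the Exact Modulus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dey and Reich characterized weak quasi-convexity by a segment condition for continuous functions and by a gradient condition for differentiable functions. They showed that each condition is necessary for the modulus $\rho$ and sufficient for the modulus $3\rho/2$. We derive both sufficiency results from one application of the extreme value theorem, on a segment whose middle part has been removed. No integration or analysis of level sets is needed. The argument gives the modulus $\rho$ itself, which answers a question of Dey and Reich. It also gives a short proof of the known exact first-order characterizations of strong quasi-convexity.
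\end{abstract}

\section{Introduction}\label{Sec:1}

\subsection{Background and motivation}
By a classical theorem of Arrow and Enthoven \cite{AE}, a differentiable function $f$ on an open convex set is quasi-convex exactly when $f(y)\leq f(x)$ implies $\langle\nabla f(x),y-x\rangle\leq 0$. Subtracting a quadratic term from the right-hand side of the quasi-convexity inequality leads to Polyak's strongly quasi-convex functions \cite{Po}. Adding such a term leads to the weakly quasi-convex functions of Dey and Reich \cite{DR}. In both cases the analogue of the Arrow--Enthoven condition is easily seen to be necessary, and the work lies in the converse.

The main result of \cite{DR} is a characterization of weak quasi-convexity, given in two forms. One uses the segment condition \eqref{S} and applies to continuous functions \cite[Theorems 3.3 and 3.4]{DR}. The other uses the gradient condition \eqref{G} and applies to differentiable functions \cite[Propositions 3.1 and 3.2]{DR}. The two converses are proved separately. Each proof passes to a connected component of a superlevel set, obtains one estimate from each end of the component (by integration, in the differentiable case), and compares the smaller estimate with the required quadratic term. This comparison turns the modulus $\rho$ into $3\rho/2$. The remark after \cite[Proposition 3.2]{DR} asks whether the loss can be avoided.

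More is known for strongly quasi-convex functions. A converse with half the modulus goes back to Vladimirov, Nesterov and Chekanov \cite{VNC}. Hadjisavvas and Lara \cite{HL} pointed out a flaw in its proof and gave a new one, based on a precursor of \eqref{S}. Bao and Nam \cite[Theorem 3.2]{BN} obtained the exact modulus by inverting the two monotone branches of $f$ on a segment and integrating a potential over the levels. Matos Ascona, Huaccha Neyra, Santa Cruz Calder\'on and L\'opez-L\'azaro \cite[Theorem 3.1]{MHSL} extended this result to Dini derivatives. Both exact proofs use the fact that $f$ first decreases and then increases along a segment. Weakly quasi-convex functions, such as $-x^2$ or $\sin x$, need not have this shape.

The argument closest to ours is the proof of \cite[Lemma 3.1]{MHSL}, and we use its first step. That step maximizes over $[0,1]$ the restriction of $f$ to a segment, corrected by a quadratic term (the ``compensated profile'' of \cite{BN}), and compares a maximizer $t$ with its mirror image $1-t$. This gives a contradiction unless $t=1/2$. The remaining three steps, which make up most of that proof, exclude the midpoint by estimating the widths of sublevel sets. Our observation is that one can maximize over $[0,1]$ with a symmetric middle interval removed. The midpoint case then never arises, and nothing needs to be known about the shape of $f$.

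\subsection{Our contributions}
\begin{enumerate}
\item We prove both forms of the Dey--Reich characterization from one elementary lemma (Lemma \ref{lem:main}). The proofs use no result from the papers cited above.
\item In both converses we obtain the modulus $\rho$ in place of $3\rho/2$, with no additional hypothesis (Theorem \ref{thm:suff} and Proposition \ref{pro:suff}). This modulus cannot be lowered (Example \ref{ex}).
\item The lemma allows a modulus of either sign. It therefore also gives short proofs of the sufficiency parts of \cite[Theorem 3.2]{BN} and \cite[Theorem 3.1]{MHSL}.
\end{enumerate}

\subsection{Notations}
Throughout, $C$ is a nonempty convex subset of the Euclidean space $\mathbb{R}^n$. We write $(z,y]=\{\mu y+(1-\mu)z\;\vert\;0<\mu\leq 1\}$, so that $y\in(z,y]$ in all cases. Given $f:C\to\mathbb{R}$, $\rho\in\mathbb{R}$ and $x,y\in C$, we set
\begin{equation}\label{notation}
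z_s=sy+(1-s)x,\qquad g(s)=f(z_s)\quad(0\leq s\leq 1),\qquad c=\frac{\rho}{2}\|y-x\|^2.
\end{equation}
Interchanging $x$ and $y$ replaces $g(s)$ by $g(1-s)$ and does not change $c$. We call $f$ \emph{continuous along segments} if $g$ is continuous for all $x,y\in C$.

\subsection{The organization of this paper}
Section \ref{Sec:2} contains the definitions. The lemma and the two characterizations are proved in Section \ref{Sec:3}. Section \ref{Sec:4} gives an example and a nonsmooth version, and Section \ref{Sec:5} concludes.

\section{Preliminaries}\label{Sec:2}

\begin{definition}[{\cite[Definition 3.1]{DR}}]
Let $\rho>0$. A function $f:C\to\mathbb{R}$ is $\rho$-weakly quasi-convex if
\begin{equation}\label{Q}
f(\lambda y+(1-\lambda)x)\leq\max\{f(x),f(y)\}+\frac{\rho}{2}\lambda(1-\lambda)\|y-x\|^2
\quad\text{for all }x,y\in C,\ \lambda\in[0,1].
\end{equation}
\end{definition}

Inequality \eqref{Q} makes sense for every real $\rho$. It defines quasi-convexity when $\rho=0$, and strong quasi-convexity with modulus $-\rho$ when $\rho<0$.

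\begin{definition}
A function $f:C\to\mathbb{R}$ satisfies the segment condition with modulus $\rho$ if, for all $x,y\in C$ and $z=\lambda y+(1-\lambda)x$ with $\lambda\in(0,1]$,
\begin{equation}\label{S}
f(x)\leq f(\omega)\ \text{ for all }\omega\in(z,y]
\quad\Longrightarrow\quad
f(z)\leq f(y)+\frac{\rho}{4}(1-\lambda^2)\|y-x\|^2.
\end{equation}
\end{definition}

This implication is the conclusion of \cite[Theorem 3.3]{DR}, and it is the hypothesis used in the proof of \cite[Theorem 3.4]{DR}.

\begin{definition}
Let $C$ be open. A differentiable function $f:C\to\mathbb{R}$ satisfies the gradient condition with modulus $\rho$ if, for all $x,y\in C$,
\begin{equation}\label{G}
f(y)\leq f(x)\quad\Longrightarrow\quad\langle\nabla f(x),y-x\rangle\leq\frac{\rho}{2}\|y-x\|^2.
\end{equation}
\end{definition}

\section{Weak quasi-convexity}\label{Sec:3}

\subsection{Removing the middle of a segment}

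If \eqref{Q} fails, then on some segment there is a point that is at least as high as its mirror image, and at which $f$ climbs too steeply towards that image. The lemma makes this precise.

\begin{lemma}\label{lem:main}
Let $\rho\in\mathbb{R}$ and let $f:C\to\mathbb{R}$ be continuous along segments. If \eqref{Q} fails, then there are $x,y\in C$, $t\in(0,1/2)$ and $K>c$ such that, in the notation \eqref{notation},
\begin{equation}\label{key}
g(t)-\max\{g(s),g(1-s)\}\geq K(t-s)(1-t-s)\qquad\text{for all }s\in[0,t].
\end{equation}
\end{lemma}

\begin{proof}
Choose $x,y,\lambda$ with $g(\lambda)-c\lambda(1-\lambda)>\max\{g(0),g(1)\}$. The inequality is strict, so by continuity we may assume that $\lambda\neq1/2$, and it remains true with some $K>c$ in place of $c$. Let $t$ maximize
\[
\varphi(s)=g(s)-Ks(1-s)
\quad\text{on the compact set}\quad
E=\bigl\{s\in[0,1]\;\big\vert\;|s-\tfrac12|\geq|\lambda-\tfrac12|\bigr\}.
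\]
Then $t\neq1/2$, and $t\notin\{0,1\}$ because $\varphi(t)\geq\varphi(\lambda)>\max\{\varphi(0),\varphi(1)\}$. Interchanging $x$ and $y$ if necessary, we have $0<t<1/2$. For $s\in[0,t]$, both $s$ and $1-s$ lie in $E$, so $\varphi(t)\geq\max\{\varphi(s),\varphi(1-s)\}$. This is \eqref{key}, since $t(1-t)-s(1-s)=(t-s)(1-t-s)$.
\end{proof}

\subsection{The segment condition}

The necessity of \eqref{S} is proved in \cite[Theorem 3.3]{DR} by subdividing the segment and passing to a Riemann integral. It also follows directly from the definition.

\begin{theorem}\label{thm:nec}
Let $\rho>0$. Every $\rho$-weakly quasi-convex function $f:C\to\mathbb{R}$ satisfies the segment condition with modulus $\rho$.
\end{theorem}

\begin{proof}
Taking $\omega=y$ in the premise of \eqref{S} gives $\max\{f(x),f(y)\}=f(y)$. Now apply \eqref{Q} and use $2\lambda(1-\lambda)\leq(1+\lambda)(1-\lambda)=1-\lambda^2$.
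\end{proof}

The converse holds with the same modulus.

\begin{theorem}\label{thm:suff}
Let $\rho>0$. If $f:C\to\mathbb{R}$ is continuous along segments and satisfies the segment condition with modulus $\rho$, then $f$ is $\rho$-weakly quasi-convex.
\end{theorem}

\begin{proof}
Suppose not, and take $x,y,t,K$ from Lemma \ref{lem:main}. Fix $r\in(1-t,1)$. Since $K>0$, inequality \eqref{key} with $s=1-r$ gives $g(r)<g(t)$. By continuity, $g\geq g(r)$ on $[s,t]$ for every $s<t$ close enough to $t$. For such $s$ we may apply \eqref{S} with $(z_r,z_s,z_t)$ in place of $(x,y,z)$ and $\lambda=(r-t)/(r-s)$. Together with \eqref{key}, this gives
\[
K(t-s)(1-t-s)\leq g(t)-g(s)\leq\frac{c}{2}\bigl((r-s)^2-(r-t)^2\bigr)\leq c(t-s)(r-s).
\]
Divide by $t-s$, let $s\uparrow t$, and then let $r\downarrow1-t$. We obtain $K(1-2t)\leq c(1-2t)$, which contradicts $K>c$ and $t<1/2$.
\end{proof}

\subsection{First-order conditions}

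Here $\rho$ may be any real number. For completeness we include the standard proof of necessity, as in \cite[Proposition 3.1]{DR}.

\begin{proposition}\label{pro:nec}
Let $C$ be open and $\rho\in\mathbb{R}$. If $f:C\to\mathbb{R}$ is differentiable and satisfies \eqref{Q}, then it satisfies the gradient condition with modulus $\rho$.
\end{proposition}

\begin{proof}
If $f(y)\leq f(x)$, then \eqref{Q} gives $(g(\lambda)-g(0))/\lambda\leq c(1-\lambda)$ for $\lambda\in(0,1]$. Let $\lambda\downarrow0$.
\end{proof}

\begin{proposition}\label{pro:suff}
Let $C$ be open and $\rho\in\mathbb{R}$. If $f:C\to\mathbb{R}$ is differentiable and satisfies the gradient condition with modulus $\rho$, then it satisfies \eqref{Q}. In particular, if $\rho>0$, then $f$ is $\rho$-weakly quasi-convex.
\end{proposition}

\begin{proof}
Suppose not, and take $x,y,t,K$ from Lemma \ref{lem:main}. Setting $s=t$ in \eqref{key} gives $f(z_{1-t})\leq f(z_t)$. Since $z_{1-t}-z_t=(1-2t)(y-x)$ and $1-2t>0$, condition \eqref{G} at these two points yields
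\[
g'(t)=\langle\nabla f(z_t),y-x\rangle\leq c(1-2t).
\]
But \eqref{key} also gives $(g(t)-g(s))/(t-s)\geq K(1-t-s)$ for $0\leq s<t$, and hence $g'(t)\geq K(1-2t)$. This contradicts $K>c$.
\end{proof}

\begin{remark}
A $\rho$-weakly quasi-convex function is also $(3\rho/2)$-weakly quasi-convex. Hence Theorem \ref{thm:suff} contains \cite[Theorem 3.4]{DR}. Likewise, Proposition \ref{pro:suff} contains \cite[Proposition 3.2]{DR}, and it answers the question posed after that result in the affirmative.
\end{remark}

\section{Further properties and examples}\label{Sec:4}

Since no constant is lost, the least modulus of a differentiable function can be computed from its derivative.

\begin{example}\label{ex}
Let $a\geq b>0$, and define $f:\mathbb{R}\to\mathbb{R}$ by
\[
f(x)=\begin{cases}-a^2x^2,&x\leq0,\\ -b^2x^2,&x>0.\end{cases}
\]
By Propositions \ref{pro:nec} and \ref{pro:suff}, $f$ is $\rho$-weakly quasi-convex if and only if $\rho\geq2f'(x)/(y-x)$ whenever $y\neq x$ and $f(y)\leq f(x)$. If $x<0$, this quotient is positive only for $y>x$, and then $f(y)\leq f(x)$ means $y\geq a|x|/b$. Its largest value is therefore $4a^2b/(a+b)$. If $x>0$, the largest value is $4ab^2/(a+b)$ by symmetry, and if $x=0$ the quotient vanishes. Thus the least modulus of $f$ is
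\[
\rho_0=\frac{4a^2b}{a+b}.
\]
In particular, $f$ satisfies \eqref{S} and \eqref{G} with modulus $\rho_0$, but satisfies \eqref{Q} with no smaller modulus. So the modulus in Theorem \ref{thm:suff} and Proposition \ref{pro:suff} cannot be lowered.

The extremal pairs can be taken arbitrarily close to $0$, so the least modulus is the same on every open interval containing $0$. For $a=\sqrt7$ and $b=1/2$, the function $7/4+f(x-1/2)$ on $(0,1)$ is the example that follows \cite[Proposition 3.2]{DR}. Its least modulus is $28/(1+\sqrt{28})$, whereas the modulus obtained there is $42/(1+\sqrt{28})$.
\end{example}

The proof of Proposition \ref{pro:suff} uses only one-sided difference quotients, so it has a nonsmooth version. If $x\in C$ and $x+hd\in C$ for all small $h>0$, define the upper Dini derivative
\[
f'_+(x;d)=\limsup_{h\downarrow0}\frac{f(x+hd)-f(x)}{h}.
\]

\begin{proposition}\label{pro:dini}
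Let $\rho\in\mathbb{R}$ and let $f:C\to\mathbb{R}$ be continuous along segments. Suppose that
\begin{equation}\label{D}
f(y)\leq f(x)\quad\Longrightarrow\quad f'_+(x;x-y)\geq-\frac{\rho}{2}\|y-x\|^2
\end{equation}
for all $x,y\in C$ for which this derivative is defined. Then $f$ satisfies \eqref{Q}.
\end{proposition}

\begin{proof}
Suppose not, take $x,y,t,K$ from Lemma \ref{lem:main}, and put $d=z_t-z_{1-t}$. As before, $f(z_{1-t})\leq f(z_t)$. For small $h>0$ we have $z_t+hd=z_s$ with $s=t-h(1-2t)\in[0,t)$. Hence \eqref{key} gives
\[
f'_+(z_t;d)\leq-K(1-2t)^2<-c(1-2t)^2=-\frac{\rho}{2}\|d\|^2,
\]
which contradicts \eqref{D}.
\end{proof}

\begin{remark}
All our proofs take place on a single segment and use only the homogeneity of the norm. They are therefore valid in any real normed space, with $\nabla f$ read as the G\^ateaux derivative. For $\rho\leq0$, Propositions \ref{pro:nec} and \ref{pro:suff} then give \cite[Theorem 3.2]{BN}. For $\rho<0$, Proposition \ref{pro:dini} is the sufficiency part of \cite[Theorem 3.1]{MHSL}. These statements are due to the authors of those papers; only the shorter proof is ours.
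\end{remark}

\section{Conclusion}\label{Sec:5}
The segment condition for continuous functions and the gradient condition for differentiable functions are each equivalent to weak quasi-convexity with the same modulus. Both converses follow by maximizing $g(s)-Ks(1-s)$ away from the midpoint and comparing the maximizer with points at or next to its mirror image. For the first-order conditions, this one argument covers weakly quasi-convex, quasi-convex and strongly quasi-convex functions together.

\end{document}
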